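# A Short Convergence Proof for the Variable-metric Inexact Progressive Hedging Algorithm with a Lagged Stopping Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm iVMPHA-Lag of Zhang, Yang, and Sun solves monotone multistage stochastic variational inequalities by progressive hedging, with variable metrics and subproblem tolerances inherited from the previous iteration. Its authors proved global convergence and, under metric subregularity at the limit, local $R$-linear convergence. We give a short proof of both theorems under the same hypotheses, including nonzero enlargement errors. One iteration is summarized by a single four-point inequality. Evaluated at a solution, it shows that a potential decreases. Evaluated at the exact proximal point, it shows that this decrease controls the proximal residual. Each theorem then follows in a few lines, and the contraction factor obtained is strictly smaller than the original one.

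**Keywords:** stochastic variational inequality; progressive hedging; lagged stopping criterion; partial inverse; Fejér monotonicity; metric subregularity.

## 1 Introduction

Multistage stochastic variational inequalities (SVIs) describe optimality and equilibrium when decisions alternate with observations of random data [16]. On a finite tree with $s$ scenarios, a policy is a list $x=(x_1,\dots,x_s)$ of vectors in $\mathbb R^d$. The policies that use no future information form a subspace $\mathcal N$, and the multipliers for this restriction lie in $\mathcal M:=\mathcal N^\perp$. The problem is to

$$\text{find } x\in\mathcal N,\ w\in\mathcal M \quad\text{with}\quad w_i\in\mathcal T_i(x_i),\quad i=1,\dots,s, \tag{1.1}$$

where $\mathcal T_i=F_i+N_{C_i}$, the map $F_i:\mathbb R^d\to\mathbb R^d$ is continuous and monotone, and $N_{C_i}$ is the normal cone to a nonempty closed convex set $C_i$.

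The progressive hedging algorithm (PHA) [14, 15] alternates between regularized problems for the individual scenarios and a projection onto $\mathcal N$. It is a proximal point method for Spingarn's partial inverse [20]. Its inexact versions differ mainly in the rule for accepting an approximate scenario solution.

*Absolute-type* rules rely on a summable sequence of tolerances chosen in advance, as in the work of Rockafellar [12, 13]. *Relative-type* rules compare the error with the current step. They go back to the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [18], which has variable-metric versions in [7, 11, 17]. Burachik, Sagastizábal, and Scheimberg [3] and Marques Alves and Costa Lima [9] applied such rules to partial inverses. Buscaglia, Lotito, and Parente [4, 5] applied them to SVIs.

Zhang, Yang, and Sun [22] recently introduced a *lagged* rule, in which each tolerance is known before the inner solver starts. Their main results are the global convergence [22, Theorem 4.1] and local linear convergence [22, Theorem 4.2] of the resulting method, iVMPHA-Lag. Their proof is the only one we know. It passes through a descent lemma, a bound on the steps, a four-part asymptotic proposition, and a distance estimate, and it uses two potentials. This suggests the following question.

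> *Can both theorems be read off from one estimate for a single iteration, with no loss in the hypotheses or the constants?*

We show that they can.

1. We describe an iteration by one inequality with two free points (Lemma 3.1). Two substitutions supply the estimates that the analysis needs (Lemma 4.1).

2. We deduce both theorems from one potential, with a smaller contraction factor (Theorems 4.1 and 4.2). The only results quoted are three textbook facts on maximal monotonicity.

3. Separately from the proof, we explain why the lag costs so little. Once the error budget is counted as a coordinate of the iterate, the lagged rule implies the ordinary HPE rule.

Section 2 fixes the setting, and Section 3 recalls the algorithm and proves the four-point inequality. Section 4 contains the two convergence proofs and identifies what is taken from earlier work. Section 5 concludes, and Appendix A gives the reduction to the HPE method.

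## 2 Notation and preliminaries

We keep the notation of [22] where possible. For a symmetric positive definite matrix $H$ and $v\in\mathbb R^d$, write $\|v\|_H^2:=v^\top Hv$.

### 2.1 Multistage SVI

Let $p_1,\dots,p_s>0$ be the scenario probabilities. We work in $\mathcal H=(\mathbb R^d)^s$ with the inner product $\langle x,y\rangle_p=\sum_ip_i\,x_i^\top y_i$, its norm $\|\cdot\|_p$, and its distance $\operatorname{dist}_p$. The complement $\mathcal M$ and the orthogonal projections $P_{\mathcal N}$, $P_{\mathcal M}$ refer to this inner product. Put $\mathcal C=\prod_iC_i$, $\mathcal F(x)=(F_i(x_i))_i$, and $\mathcal T(x)=\prod_i\mathcal T_i(x_i)$, so that $\mathcal T=\mathcal F+N_{\mathcal C}$. As in [22], the solution set $\Omega$ of (1.1) is always assumed nonempty.

If $(x,w)\in\Omega$, then $w-\mathcal F(x)\in N_{\mathcal C}(x)$ and $w\perp\mathcal N$. Hence $x$ solves the SVI in its basic form:

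$$x\in\mathcal C\cap\mathcal N,\qquad \langle\mathcal F(x),x'-x\rangle_p\ge0\quad\text{for all }x'\in\mathcal C\cap\mathcal N. \tag{2.1}$$

### 2.2 Monotone operators and enlargements

We use the following facts in a finite-dimensional Hilbert space; see [1].

- **(F1)** The sum of an everywhere defined continuous monotone map and the normal cone operator of a nonempty closed convex set is maximally monotone. In particular, $\mathcal T$ is maximally monotone.
- **(F2)** A maximally monotone operator has a closed graph.
- **(F3)** If $\mathcal A$ is maximally monotone and $M$ is self-adjoint and positive definite, then for each $z$ there is a unique $\tilde z$ with $M(z-\tilde z)\in\mathcal A(\tilde z)$. This is Minty's theorem [10] for $M^{-1}\mathcal A$ in the inner product $\langle\cdot,M\cdot\rangle$.

For $\varepsilon\ge0$, the *enlargement* [2] of $\mathcal A$ is given by

$$u\in\mathcal A^\varepsilon(y)\iff\langle y-y',u-u'\rangle\ge-\varepsilon\quad\text{for all }(y',u')\in\operatorname{gph}\mathcal A .$$

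The inner product is the Euclidean one for $\mathcal T_i$, and $\langle\cdot,\cdot\rangle_p$ for operators on $\mathcal H$.

### 2.3 Partial inverse

Let $S$ exchange the $\mathcal M$-components of two vectors:

$$S(y,u):=(P_{\mathcal N}y+P_{\mathcal M}u,\ P_{\mathcal N}u+P_{\mathcal M}y).$$

The *partial inverse* $\mathcal T_{\mathcal N}$ [20] is the operator with graph $S(\operatorname{gph}\mathcal T)$. The map $S$ is linear, is its own inverse, and preserves the pairing $\langle y,u\rangle_p$. Therefore $\mathcal T_{\mathcal N}$ is maximally monotone, and $S$ maps $\operatorname{gph}\mathcal T^\varepsilon$ onto $\operatorname{gph}(\mathcal T_{\mathcal N})^\varepsilon$. Since $S(x,w)=(x+w,0)$ on $\mathcal N\times\mathcal M$, we also have

$$Z:=\mathcal T_{\mathcal N}^{-1}(0)=\{x+w:(x,w)\in\Omega\}.$$

### 2.4 Metric assumptions and norm relations

The hypothesis on the metrics is that of [22].

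**Assumption A.** Each $B_k=\operatorname{Diag}(B_{1,k},\dots,B_{s,k})$ has symmetric positive definite $d\times d$ blocks and maps $\mathcal N$ into itself. For some $0<\underline\lambda\le\overline\lambda$ and some summable sequence $\eta_k\ge0$,

$$\underline\lambda I\preceq B_k\preceq\overline\lambda I,\qquad(1+\eta_k)^{-1}B_k\preceq B_{k+1}\preceq(1+\eta_k)B_k\qquad(k\ge0).$$

Because $B_k$ is self-adjoint on $\mathcal H$, both $B_k$ and $B_k^{-1}$ commute with $P_{\mathcal N}$ and $P_{\mathcal M}$. Define

$$M_k:=B_k^{-1}P_{\mathcal N}+B_kP_{\mathcal M},\qquad\langle z,z'\rangle_k:=\langle z,M_kz'\rangle_p,$$

with norm $\|\cdot\|_k$ and distance $\operatorname{dist}_k$. For $x\in\mathcal N$ and $w\in\mathcal M$,

$$\|x+w\|_k^2=\sum_ip_i\Big(\|x_i\|^2_{B_{i,k}^{-1}}+\|w_i\|^2_{B_{i,k}}\Big). \tag{2.2}$$

Thus $\operatorname{dist}_k(x+w,Z)$ is the quantity written $\operatorname{dist}_{G_k,p}((x,w),\Omega)$ in [22].

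Set $\Lambda:=\max\{\overline\lambda,\underline\lambda^{-1}\}\ge1$ and $\Pi:=\prod_k(1+\eta_k)<\infty$. Since inversion reverses the order $\preceq$, Assumption A gives

$$\Lambda^{-1}I\preceq M_k\preceq\Lambda I,\qquad M_{k+1}\preceq(1+\eta_k)M_k. \tag{2.3}$$

## 3 The lagged algorithm and a four-point inequality

We first recall the method.

**Algorithm 1 (iVMPHA-Lag [22]).** The data are $(x^0,w^0)\in\mathcal N\times\mathcal M$, numbers $\sigma_{i,0}>0$, parameters $\rho\in[0,1)$ and $\delta\in(0,1-\rho^2)$, and metrics as in Assumption A. Iteration $k\ge0$ has three steps.

**Step 1.** In each scenario, find $y_i^{k+1},\vartheta_i^{k+1}\in\mathbb R^d$ and $\varepsilon_{i,k+1}\ge0$ such that

$$\begin{gathered}u_i^{k+1}:=w_i^k+\vartheta_i^{k+1}-B_{i,k}^{-1}(y_i^{k+1}-x_i^k)\in\mathcal T_i^{\varepsilon_{i,k+1}}(y_i^{k+1}),\\ \|\vartheta_i^{k+1}\|^2_{B_{i,k}}+2\varepsilon_{i,k+1}\le\rho^2\sigma_{i,k}^2.\end{gathered} \tag{3.1}$$

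**Step 2.** Set

$$x^{k+1}=P_{\mathcal N}y^{k+1}-B_kP_{\mathcal N}\vartheta^{k+1},\qquad w^{k+1}=w^k-B_k^{-1}P_{\mathcal M}y^{k+1}.$$

**Step 3.** In each scenario, define $\sigma_{i,k+1}>0$ by

$$\sigma_{i,k+1}^2=\big\|(P_{\mathcal N}y^{k+1}-x^k)_i\big\|^2_{B_{i,k}^{-1}}+\big\|(P_{\mathcal M}\vartheta^{k+1}-B_k^{-1}P_{\mathcal M}y^{k+1})_i\big\|^2_{B_{i,k}}+\delta\sigma_{i,k}^2.$$

Step 2 keeps $(x^k,w^k)$ in $\mathcal N\times\mathcal M$. From now on we fix a run of the algorithm and write

$$z^k:=x^k+w^k,\qquad\hat z^{k+1}:=P_{\mathcal N}y^{k+1}+P_{\mathcal M}u^{k+1},$$

$$\sigma_k:=\Big(\sum_ip_i\sigma_{i,k}^2\Big)^{1/2},\qquad\varepsilon_{k+1}:=\sum_ip_i\varepsilon_{i,k+1}.$$

The next lemma is the only place where we compute with the steps of the algorithm.

**Lemma 3.1 (Four-point inequality).** *For every $k\ge0$,*

$$S(y^{k+1},u^{k+1})=\big(\hat z^{k+1},\,M_k(z^k-z^{k+1})\big), \tag{3.2}$$

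$$\sigma_{k+1}^2=\|\hat z^{k+1}-z^k\|_k^2+\delta\sigma_k^2. \tag{3.3}$$

*Moreover, whenever $a,b\in\mathcal H$ satisfy $M_k(z^k-b)\in\mathcal T_{\mathcal N}(a)$,*

$$\boxed{\ \|z^{k+1}-a\|_k^2+\|\hat z^{k+1}-b\|_k^2\le\|a-b\|_k^2+\rho^2\sigma_k^2.\ } \tag{3.4}$$

*Proof.* We drop the index $k+1$ from $y,u,\vartheta,\varepsilon,\hat z$. Step 2 and the definition of $u$ give

$$\begin{aligned}P_{\mathcal N}y&=x^{k+1}+B_kP_{\mathcal N}\vartheta,&\qquad P_{\mathcal M}u&=w^{k+1}+P_{\mathcal M}\vartheta,\\ P_{\mathcal N}u&=B_k^{-1}(x^k-x^{k+1}),&\qquad P_{\mathcal M}y&=B_k(w^k-w^{k+1}).\end{aligned}$$

Adding the equations in the second row proves (3.2). The two vectors in Step 3 are $P_{\mathcal N}y-x^k$ and $P_{\mathcal M}u-w^k$. They are the components of $\hat z-z^k$, so (3.3) follows from (2.2).

The first row gives $\hat z-z^{k+1}=B_kP_{\mathcal N}\vartheta+P_{\mathcal M}\vartheta$, and hence $\|\hat z-z^{k+1}\|_k^2=\langle\vartheta,B_k\vartheta\rangle_p$. Averaging the inequalities expressed by (3.1) with the weights $p_i$, we get $u\in\mathcal T^\varepsilon(y)$ and $\langle\vartheta,B_k\vartheta\rangle_p+2\varepsilon\le\rho^2\sigma_k^2$. By (3.2), this means

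$$M_k(z^k-z^{k+1})\in(\mathcal T_{\mathcal N})^\varepsilon(\hat z),\qquad\|\hat z-z^{k+1}\|_k^2+2\varepsilon\le\rho^2\sigma_k^2. \tag{3.5}$$

Testing this inclusion against $M_k(z^k-b)\in\mathcal T_{\mathcal N}(a)$ yields $\langle\hat z-a,\,b-z^{k+1}\rangle_k\ge-\varepsilon$. Now (3.4) follows from (3.5) and the polarization identity

$$\|z^{k+1}-a\|_k^2+\|\hat z-b\|_k^2=\|a-b\|_k^2+\|\hat z-z^{k+1}\|_k^2-2\langle\hat z-a,\,b-z^{k+1}\rangle_k.\qquad\square$$

## 4 Convergence analysis

We use (3.4) twice, once with $b=z^k$ and once with $b=a$. The two resulting estimates serve for both theorems.

### 4.1 Global convergence

Let $q:=\rho^2+\delta<1$, fix any $\nu\in(0,1-q)$, and put

$$c:=q+\nu,\qquad\ell:=\min\{\nu,1-c\},$$

$$V_k(z):=\|z^k-z\|_k^2+c\sigma_k^2,\qquad e_k:=\sigma_k^2+\sigma_{k+1}^2.$$

Let $\tilde z^k$ be the exact proximal point of $z^k$, which exists by (F3):

$$M_k(z^k-\tilde z^k)\in\mathcal T_{\mathcal N}(\tilde z^k). \tag{4.1}$$

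**Lemma 4.1 (Descent and residual).** *For every $k\ge0$ and $z\in Z$,*

$$V_{k+1}(z)\le(1+\eta_k)\big(V_k(z)-\ell e_k\big), \tag{4.2}$$

$$\|z^k-\tilde z^k\|_k^2\le(1+\rho^2)\,e_k. \tag{4.3}$$

*Proof.* Take $(a,b)=(z,z^k)$ in (3.4). By (3.3), this gives $\|z^{k+1}-z\|_k^2+\sigma_{k+1}^2\le\|z^k-z\|_k^2+q\sigma_k^2$, that is,

$$\|z^{k+1}-z\|_k^2+c\sigma_{k+1}^2\le V_k(z)-\nu\sigma_k^2-(1-c)\sigma_{k+1}^2.$$

Changing the norm on the left by (2.3) proves (4.2).

Next take $a=b=\tilde z^k$, which gives $\|\hat z^{k+1}-\tilde z^k\|_k\le\rho\sigma_k$. By (3.3) and the triangle inequality, $\|z^k-\tilde z^k\|_k\le\sigma_{k+1}+\rho\sigma_k$. The Cauchy–Schwarz inequality then proves (4.3). $\square$

Iterating (4.2) gives

$$V_j(z)+\ell\sum_{m=k}^{j-1}e_m\le\Pi\,V_k(z)\qquad(j\ge k,\ z\in Z). \tag{4.4}$$

Indeed, the left side equals $V_k(z)$ at $j=k$, and it grows by at most the factor $1+\eta_j$ when $j$ increases by one.

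**Theorem 4.1 (Global convergence; [22, Theorem 4.1]).** *Under Assumption A, there is a point $(x^\infty,w^\infty)\in\Omega$ to which both $(x^k,w^k)$ and $(y^k,u^k)$ converge. Its first component $x^\infty$ solves (2.1).*

*Proof.* By (4.4) with $k=0$ and (2.3), the sequence $(z^j)$ is bounded and $\sum_me_m<\infty$. Choose a convergent subsequence $z^{k_n}\to z^\infty$. By (4.3) and (2.3), the graph points in (4.1) tend to $(z^\infty,0)$ along this subsequence, so $z^\infty\in Z$ by (F2).

We may therefore take $z=z^\infty$ in (4.4):

$$\sup_{j\ge k_n}V_j(z^\infty)\le\Pi\,V_{k_n}(z^\infty)\to0\qquad(n\to\infty).$$

Thus $z^k\to z^\infty$, and $(x^k,w^k)\to(x^\infty,w^\infty):=(P_{\mathcal N}z^\infty,P_{\mathcal M}z^\infty)\in\Omega$.

Finally, (3.2) and (3.3) show that $S(y^{k+1},u^{k+1})\to(z^\infty,0)$. Applying $S$ gives $(y^k,u^k)\to(x^\infty,w^\infty)$. The assertion about (2.1) was checked in Section 2.1. $\square$

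The proof also shows that $\sum_k\sigma_k^2<\infty$. By (3.1), the squared residuals and the enlargement errors are summable as well.

### 4.2 Linear convergence

The rate requires an error bound near the limit.

**Assumption B.** For some $\kappa>0$ and all $z$ in a neighborhood of $z^\infty=x^\infty+w^\infty$,

$$\operatorname{dist}_p(z,Z)\le\kappa\operatorname{dist}_p\big(0,\mathcal T_{\mathcal N}(z)\big).$$

This is Assumption B of [22], with the same $\kappa$. The residual set used there is $\{v+v':v\in\mathcal N,\ v'\in\mathcal M,\ v+w\in\mathcal T(x+v')\}$, which equals $\mathcal T_{\mathcal N}(x+w)$ by definition, and $(x,w)\mapsto x+w$ is an isometry from $\mathcal N\times\mathcal M$ onto $\mathcal H$.

The merit function and constants of [22, Theorem 4.2] are

$$\Psi_k:=\operatorname{dist}_k^2(z^k,Z)+c\sigma_k^2=\inf_{z\in Z}V_k(z),$$

$$\tau:=\Lambda(1+\kappa),\qquad L:=\tau^2(1+\rho)+c,\qquad\mu:=\frac{L}{L+\ell}.$$

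We prove that theorem with $\mu$ replaced by $\mu_0:=1-\ell/L$. Since $0<\ell<1<L$, we have $0<\mu_0<\mu$, so the original statement follows.

**Theorem 4.2 (Local linear convergence).** *Under Assumptions A and B, for every $\nu\in(0,1-q)$ and all large $k$,*

$$\Psi_{k+1}\le\mu_0(1+\eta_k)\Psi_k. \tag{4.5}$$

*Consequently:*

*(i) $\Psi_k\to0$ $Q$-linearly;*

*(ii) $\|(x^k-x^\infty,\,w^k-w^\infty)\|_p=\|z^k-z^\infty\|_p=\mathcal O(\mu_0^{k/2})$, so the iterates converge $R$-linearly.*

*Proof.* Since $z^k\to z^\infty$ and $e_k\to0$, (4.3) gives $\tilde z^k\to z^\infty$. For large $k$, Assumption B therefore applies at $\tilde z^k$. Together with (4.1) and (2.3), it yields

$$\operatorname{dist}_k(\tilde z^k,Z)\le\sqrt\Lambda\,\kappa\,\|M_k(z^k-\tilde z^k)\|_p\le\Lambda\kappa\,\|z^k-\tilde z^k\|_k.$$

Hence $\operatorname{dist}_k(z^k,Z)\le(1+\Lambda\kappa)\|z^k-\tilde z^k\|_k\le\tau\|z^k-\tilde z^k\|_k$, and (4.3) gives

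$$\Psi_k\le\tau^2(1+\rho^2)e_k+c\sigma_k^2\le Le_k.$$

Taking the infimum over $z\in Z$ in (4.2), we obtain

$$\Psi_{k+1}\le(1+\eta_k)(\Psi_k-\ell e_k)\le(1+\eta_k)(1-\ell/L)\Psi_k,$$

which is (4.5). Statement (i) follows because $\eta_k\to0$, and $\Psi_k=\mathcal O(\mu_0^k)$ because $\Pi<\infty$.

For (ii), fix $k$ and $z\in Z$. By (4.4) and (2.3), every $z^j$ with $j\ge k$ lies in the closed $\|\cdot\|_p$-ball with center $z$ and radius $\sqrt{\Lambda\Pi V_k(z)}$. This ball thus contains both $z^k$ and $z^\infty$. Taking the infimum over $z$ gives

$$\|z^k-z^\infty\|_p\le2\sqrt{\Lambda\Pi\Psi_k}=\mathcal O(\mu_0^{k/2}).\qquad\square$$

### 4.3 Comparison with earlier proofs

The argument dispenses with several parts of the proof in [22].

1. *One computation replaces two.* The primal-dual expansions in [22, Lemma 4.1] and the comparison with an exact subproblem solution in [22, Proposition 4.2] become two substitutions in (3.4).

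2. *One residual bound serves both theorems.* The points $\tilde z^k$ needed for the rate also identify the limit. This removes the analysis of the four projected components in [22, Proposition 4.1] and the passage to the limit in the enlargement.

3. *The rate is proved at the current iterate.* We bound $\Psi_k$ rather than $\Psi_{k+1}$, so $z^{k+1}$ need not be compared with the exact proximal point. This is also what turns $L/(L+\ell)$ into $1-\ell/L$.

4. *One potential does all the remaining work.* Inequality (4.4) gives boundedness, summability, convergence of the whole sequence, and the rate of the iterates. The step bound [22, Lemma 4.2], the summation of increments, and Polyak's lemma on numerical sequences are not needed.

The individual ingredients have clear precedents. The merit function $\Psi_k$ and its constants come from [22]. So do the relations (3.2), (3.3), and (3.5), which appear in essence in [22, Appendix A] but are not used in the convergence proofs there. Such changes of variables go back to [3, 9, 20].

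The case $b=z^k$ of (3.4) is the basic HPE estimate of [18]; see also [21, Lemma 2.9]. The case $a=b$ is the error bound for proximal subproblems of [19]. Polarization with a free reference point is standard in this literature, for instance in [8].

Bounding the distance of the current iterate through its exact proximal point follows Shen et al. [17]. Our uses of (4.4) are the usual arguments for Fejér monotone sequences [1, Chapter 5], [6]. The contribution here is the observation that the joint form (3.4) carries the whole analysis of the lagged method.

## 5 Conclusion

Both convergence theorems for iVMPHA-Lag follow from the four-point inequality (3.4), evaluated at a solution and at the exact proximal point. The proof keeps the variable metrics, the enlargement errors, and the full range of $\rho$ and $\delta$, and it allows nonisolated solutions. It uses only that $\mathcal N$ is a subspace and $\mathcal T$ is maximally monotone, so it applies equally to separable monotone linkage problems in finite dimensions.

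## Appendix A. Correspondence with the classical HPE error condition

For zero enlargement error, [22, Appendix A] places the algorithm in the framework of [7], whose error condition contains an auxiliary sequence. One extra coordinate removes both the auxiliary sequence and the restriction on the enlargement. This observation is not used in Section 4.

On $\mathcal H\times\mathbb R$, define

$$\mathcal A(z,t):=\mathcal T_{\mathcal N}(z)\times N_{\{0\}}(t),\qquad W_k(z,t):=(M_kz,\,ct),\qquad|(z,t)|_k^2:=\|z\|_k^2+ct^2,$$

and set $\xi^k:=(z^k,\sigma_k)$ and $\hat\xi^{k+1}:=(\hat z^{k+1},0)$. The operator $\mathcal A$ is maximally monotone, and its zero set is $Z\times\{0\}$.

**Proposition A.1.** *With $\theta:=\max\{c,q/c\}<1$, for every $k\ge0$,*

$$W_k(\xi^k-\xi^{k+1})\in\mathcal A^{\varepsilon_{k+1}}(\hat\xi^{k+1}),\qquad|\xi^{k+1}-\hat\xi^{k+1}|_k^2+2\varepsilon_{k+1}\le\theta\,|\xi^k-\hat\xi^{k+1}|_k^2.$$

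*Proof.* The last coordinate vanishes at $\hat\xi^{k+1}$ and on the domain of $\mathcal A$. It therefore contributes nothing to the inequality defining the enlargement, and the inclusion reduces to the one in (3.5). By (3.5) and (3.3), the left side of the claimed inequality is at most

$$\rho^2\sigma_k^2+c\sigma_{k+1}^2\le c\|\hat z^{k+1}-z^k\|_k^2+q\sigma_k^2\le\theta\,|\xi^k-\hat\xi^{k+1}|_k^2.\qquad\square$$

Thus $(\xi^k)$ is a variable-metric HPE sequence in the sense of [17, Algorithm 1], with unit stepsize and no over-relaxation. The potential $V_k(z)$ is the squared distance from $\xi^k$ to $(z,0)$, and $\Psi_k$ is the squared distance from $\xi^k$ to $\mathcal A^{-1}(0)$.

## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[2] R. S. Burachik, A. N. Iusem, and B. F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.* 5:159–180, 1997.

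[3] R. S. Burachik, C. Sagastizábal, and S. Scheimberg. An inexact method of partial inverses and a parallel bundle method. *Optim. Methods Softw.* 21:385–400, 2006.

[4] E. L. Buscaglia, P. A. Lotito, and L. A. Parente. An inexact algorithm for stochastic variational inequalities. *Oper. Res. Lett.* 52, 2024.

[5] E. L. Buscaglia, P. A. Lotito, and L. A. Parente. An asymmetric inexact progressive decoupling algorithm for linkage monotone inclusions with applications to stochastic variational inequalities. arXiv:2611.41470, 2026.

[6] P. L. Combettes and B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.* 78:17–31, 2013.

[7] M. L. N. Gonçalves, J. G. Melo, and M. Marques Alves. Pointwise and ergodic convergence rates of a variable metric proximal ADMM. arXiv:1702.06626, 2017.

[8] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* 20:2755–2787, 2010.

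[9] M. Marques Alves and S. Costa Lima. An inexact Spingarn's partial inverse method with applications to operator splitting and composite optimization. *J. Optim. Theory Appl.* 175:818–847, 2017.

[10] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29:341–346, 1962.

[11] L. A. Parente, P. A. Lotito, and M. V. Solodov. A class of inexact variable metric proximal point algorithms. *SIAM J. Optim.* 19:240–260, 2008.

[12] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14:877–898, 1976.

[13] R. T. Rockafellar. Generalizations of the proximal method of multipliers in convex optimization. *Comput. Optim. Appl.* 87:219–247, 2024.

[14] R. T. Rockafellar and J. Sun. Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging. *Math. Program.* 174:453–471, 2019.

[15] R. T. Rockafellar and R. J-B Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.* 16:119–147, 1991.

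[16] R. T. Rockafellar and R. J-B Wets. Stochastic variational inequalities: single-stage to multistage. *Math. Program.* 165:331–360, 2017.

[17] L. Shen, P. Sun, Y. Wang, W. Liu, and T. Zhang. An algorithmic framework of variable metric over-relaxed hybrid proximal extra-gradient method. *Proc. 35th ICML*, PMLR 80, 2018. arXiv:1805.06137.

[18] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7:323–345, 1999.

[19] M. V. Solodov and B. F. Svaiter. Error bounds for proximal point subproblems and associated inexact proximal point algorithms. *Math. Program.* 88:371–389, 2000.

[20] J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.* 10:247–265, 1983.

[21] B. F. Svaiter. A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method. arXiv:1204.1353, 2012.

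[22] M. Zhang, L. Yang, and J. Sun. A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities. arXiv:2611.13547, 2026.
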